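# Precision and Recall in Language Models: What Temperature Can Reach, Target by Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Temperature is the usual way to trade quality for diversity in a language model. Verine et al. (2025) showed that if logits differ by at most $Z$, then Precision on sequences of length $L$ at temperature $t$ is at most $s\,e^{ZL/t}$, where $s$ is the fraction of sequences in the support of the target. We replace this inequality with optimal bounds, under the same assumption. For every target, we give an exact formula for the best Precision–Recall curve. We then show that one explicit model, obtained by clipping the next-token probabilities of the target, comes within $1/4$ of the best Recall at every point of the curve, and within a square root when Recall is small. No token-by-token rule has a better guarantee. These results need no sparsity and apply at every temperature. When only $s$ is known, we locate the critical temperature and, away from the edges of the supercritical range, determine the best bound up to a constant factor, uniformly in the vocabulary size and the length.

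## 1 Introduction

An autoregressive language model can fail by producing implausible text or by missing plausible text. The Precision–Recall (P&R) framework of Sajjadi et al. (2018) measures both failures on one curve. Practitioners move along this trade-off by changing the decoding temperature, so it is natural to ask how far temperature can take them.

Verine et al. (2025, Theorem 4.2) gave a general answer: with bounded logits and a sparse target, the whole curve collapses at high temperature. Their bound has two limitations.

1. It sees the target only through the size of its support. It says nothing about targets with full support, and it is trivial at low and moderate temperatures.
2. Even as a function of that size, it is loose by a factor exponential in the length.

Each limitation raises a question.

**Question 1.** *For a given target, what is the best PR-Curve available at temperature $t$?*

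**Question 2.** *What is the best bound that depends on the target only through its sparsity?*

Our contributions are the following.

- **Optimal Bounds for Every Target:** Theorem 4.2 gives the best curve exactly. Theorem 4.4 compares it with one explicit curve, without any dependence on the length or the vocabulary, and Proposition 4.5 shows that this comparison is optimal.
- **Sparse Targets at Every Temperature:** Propositions 4.6 and 4.7 give tight bounds for locally sparse targets and for random supports. Both are informative at all temperatures.
- **The Worst Sparse Target:** Theorem 5.1 identifies the exponent and the critical temperature. Theorem 5.2 determines the optimal bound up to a constant factor, for all vocabulary sizes and lengths at once.

## 2 Background

### 2.1 Generative Models

Let $\mathcal V$ be a vocabulary of size $V\ge2$, and let $P$ be a target distribution on $\mathcal V^L$. A model is a product $Q(x)=\prod_{l=1}^LQ_{<l}(x_l)$, where $Q_{<l}=Q(\cdot\mid x_{<l})$ is the softmax of a logit vector $F(x_{<l})$.

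**Notations:** $U$ is the uniform distribution on $\mathcal V^L$, $y_+=\max(y,0)$, and $\mathrm{kl}(a,b)$ is the Kullback–Leibler divergence between Bernoulli laws. We write $A\asymp B$ when $A/B$ lies between two positive constants.

### 2.2 Temperature and sampling

At temperature $t$, the conditionals of $Q^t$ are the softmax of $F(x_{<l})/t$. We assume that two logits in the same context differ by at most $Z>0$, and we set $z=Z/t$. Define

$$\mathcal K=\{\text{distributions } q\text{ on }\mathcal V:\ \max_iq_i\le e^z\min_iq_i\},$$

and let $\mathcal M$ be the set of models whose conditionals all lie in $\mathcal K$. The possible tempered models $Q^t$ are exactly the members of $\mathcal M$. The largest probability that a single token can receive is $\bar q=e^z/(e^z+V-1)$.

### 2.3 Precision and Recall for Generative Models

**Definition 2.1 (PR-Curve; Sajjadi et al., 2018).** For $\lambda>0$, Precision and Recall are

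$$\alpha_\lambda(P\|Q)=\sum_x\min(\lambda P(x),Q(x)),\qquad \beta_\lambda(P\|Q)=\alpha_\lambda(P\|Q)/\lambda .$$

We also set $\alpha_\infty(P\|Q)=Q(\operatorname{Supp}P)$.

With $s=|\operatorname{Supp}P|/V^L$, the theorem of Verine et al. states that

$$\alpha_\lambda(P\|Q^t)\le s\,e^{zL},\qquad \beta_\lambda(P\|Q^t)\le s\,e^{zL}/\lambda. \tag{1}$$

We study the best possible values, $\alpha^\star_\lambda=\max_{Q\in\mathcal M}\alpha_\lambda(P\|Q)$ and $\beta^\star_\lambda=\alpha^\star_\lambda/\lambda$.

## 3 Related Works

Besides (1), the closest result on decoding is that of Banayeeanzade et al. (2026). They prove an exponential trade-off between validity and diversity when ranked probabilities decay geometrically and the number of valid tokens depends only on the position. Mattei and Loureiro (2026) show that raising the token-level temperature can lower the entropy of a model.

For $V=2$, the class $\mathcal M$ consists of the sources of Santha and Vazirani (1986). Our question is also one of testing against an adaptive alternative, for which Brandão et al. (2020) found the error exponents when each hypothesis is a fixed convex set of one-step laws. We allow arbitrary targets and finite lengths. Section 4 uses three known ideas: the dual form of expectiles (Bellini et al., 2014), clipping (Huber, 1965), and the competitive optimality of likelihood maximizers over convex classes (Bell and Cover, 1980; Li, 1999; Larsson et al., 2025).

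For Section 5, the closest work is that of Dong et al. (2020) on bounded-range private mechanisms. They reduce to two-valued likelihood ratios, derive a recursion and a moment generating function bound, and show that adaptivity matters. Hayashi (2009) proved that adaptivity does not change the exponents of classical channel discrimination. The exponent in Theorem 5.1 follows in substance from these two papers, and we do not claim it as new. For independent samples, Cheng and Nakiboğlu (2020) give the polynomial correction, and we borrow their decomposition into likelihood windows. Theorem 5.2 treats context-dependent models over an arbitrary finite vocabulary. Its proof uses barriers, in the spirit of Armstrong and Zeitouni (2016), and the entropy method of Dupuis and Ellis (1997).

## 4 Temperature and the PR-Curve of a Given Target

This section answers Question 1, first for arbitrary targets and then for two families of sparse ones. The proofs are in Appendix A.

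**General case:** The exact answer uses a nonlinear average.

**Definition 4.1 (Nested expectile).** For $w\in\mathbb R^V$, let $\operatorname{ex}(w)$ be the unique $y$ such that $e^z\sum_i(w_i-y)_+=\sum_i(y-w_i)_+$. Given $f:\mathcal V^L\to\mathbb R$, label each leaf $x$ of the prefix tree by $f(x)$, and label each other node by the $\operatorname{ex}$ of its children. Let $\mathcal E(f)$ be the label of the root.

**Theorem 4.2 (The best PR-Curve).** *For every $P$, $z>0$ and $\lambda>0$,*

$$\alpha^\star_\lambda=\min_{f:\mathcal V^L\to[0,1]}\big\{\lambda\,\mathbb E_P[1-f]+\mathcal E(f)\big\}.$$

*Moreover, $\alpha^\star_\lambda\le\alpha^\star_\infty=\mathcal E(\mathbf 1_{\operatorname{Supp}P})$.*

Inequality (1) is the choice $f=\mathbf 1_{\operatorname{Supp}P}$, followed by the estimate $\mathcal E(f)\le e^{zL}\mathbb E_Uf$. The formula involves the whole tree. The next result needs only the conditionals along samples from $P$.

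**Definition 4.3 (Clipped target).** For a distribution $p$ on $\mathcal V$, set $\hat p_i=\min(\max(p_i,\tau),e^z\tau)$, where $\tau>0$ is chosen so that $\sum_i\hat p_i=1$. The clipped target $\hat P\in\mathcal M$ is obtained by clipping every conditional of $P$. It is uniform after contexts of probability zero.

**Theorem 4.4 (One model controls the whole curve).** *For every $P$, $V$, $L$, $z$ and all $\lambda,\mu>0$,*

$$\beta_\lambda(P\|\hat P)\ \le\ \beta^\star_\lambda\ \le\ \beta_{\mu\lambda}(P\|\hat P)+\mu/4 .$$

*In particular, with $b=\beta_\lambda(P\|\hat P)$,*

$$b\le\beta^\star_\lambda\le g(b),\qquad g(b)=\begin{cases}\sqrt b&\text{if }b\le1/4,\\ \min(1,\,b+1/4)&\text{otherwise.}\end{cases}$$

Two consequences are worth stating.

- **Recall has a sharp threshold.** Suppose that $\frac1L\log(P/\hat P)\to D$ in $P$-probability, and fix $\varepsilon>0$. Then $\beta^\star_\lambda\to1$ for $\lambda=e^{-(D+\varepsilon)L}$ and $\beta^\star_\lambda\to0$ for $\lambda=e^{-(D-\varepsilon)L}$. For an irreducible Markov target, $D$ is the stationary mean of $\mathrm{KL}(P_{<l}\|\hat P_{<l})$. A single forbidden transition makes $D>0$ at every temperature.
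- **Heating a likelihood-optimal model gains little.** The proof shows that $\hat P$ minimizes the negative log-likelihood over $\mathcal M$. Take $Q=\hat P$ at $t=1$. Every $Q^t$ with $t\ge1$ stays in the same class, so $\beta_\lambda(P\|Q^t)\le g(\beta_\lambda(P\|Q))$ for all $\lambda$.

Call a rule that assigns a model in $\mathcal M$ to each target *myopic* if the first conditional of the model depends on $P$ only through the first conditional of $P$. Clipping is myopic, as is any rule that treats contexts separately.

**Proposition 4.5 (Optimality of $g$).** *For every myopic rule, every $b\in(0,3/4]$ and every $\varepsilon>0$, there are $V,L,z,P,\lambda$ for which the rule has Recall at most $b+\varepsilon$, while $\beta^\star_\lambda\ge g(b)-\varepsilon$.*

**Sparse Case Analysis:** Verine et al. estimate sparsity context by context. That information gives much more than (1).

**Proposition 4.6 (Local sparsity).** *Suppose that $\prod_l|\operatorname{Supp}P_{<l}|\le(\bar pV)^L$ along every $x\in\operatorname{Supp}P$, where $\bar p\le1$. Then*

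$$\alpha^\star_\infty\le\Big(\frac{e^z\bar p}{1+(e^z-1)\bar p}\Big)^L,$$

*with equality if every context of positive probability has exactly $\bar pV$ acceptable tokens.*

**Proposition 4.7 (Random supports).** *Fix $V$ and $z$, and let $\gamma=\log_V(1+(V-1)e^{-z})$. Include each sequence in $S$ independently with probability $s$. There is $C=C(V,z)$ such that, with probability tending to one as $sV^L\to\infty$, every target with support $S$ satisfies*

$$s^\gamma/C\le\alpha^\star_\infty\le Cs^\gamma .$$

Since $\gamma>0$, a typical sparse support forces small Precision at every temperature.

## 5 Temperature and the Worst Sparse Target

We turn to Question 2. The proofs are in Appendix B. Let $1\le N\le V^L$, write $s=N/V^L=e^{-rL}$, and define

$$\Phi=\max\{Q(S):\ Q\in\mathcal M,\ |S|\le N\}.$$

Over targets with $|\operatorname{Supp}P|\le N$, the largest value of $\alpha^\star_\lambda$ is exactly $\min(\lambda,\Phi)$. It is attained by $P=Q(\cdot\mid S)$ for an optimal pair $(Q,S)$. Thus $\Phi$ is the optimal replacement for $se^{zL}$ in (1).

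For $c\in[0,1]$, set

$$p_c=\frac{e^{cz}-1}{e^z-1},\qquad\psi_c(u)=\log(1-p_c+p_ce^u)-cu .$$

The set of *controls* is $\mathcal C_V=\{c:Vp_c\in\{1,\dots,V-1\}\}$. Primes denote derivatives in $u$. Define

$$\psi_V=\max_{c\in\mathcal C_V}\psi_c,\qquad\kappa_V=z\max_{c\in\mathcal C_V}\psi_c'(z),\qquad m=\inf_{u\ge z}\frac{r+\psi_V(u)}u .$$

**Theorem 5.1 (Exponent and critical temperature).** *For all $V,L,N,z$:*

1. *$\Phi\le se^{mzL}$, and $m<1$.*
2. *If $r>\kappa_V$, then $mz<r$ and $\Phi\ge e^{-3z}(L+1)^{-2}\,se^{mzL}$.*
3. *If $r\le\kappa_V$, then $\Phi\ge1-\exp(-2L(\kappa_V-r)^2/z^2)$.*

The quantity $\kappa_V$ increases with $z$ from $0$ to $\log V$, and it is at most $\min(z,z^2/8)$. For $0<r<\log V$, the critical temperature $t_c$ solves $\kappa_V=r$, so $t_c\le Z/\max(r,\sqrt{8r})$. By contrast, the Precision bound in (1) is informative only for $t>Z/r$.

We now close the polynomial gap. For $\kappa_V<r<\log V$, the infimum defining $m$ is attained at a unique $\omega>z$. A control is *active* at $u$ if it attains $\psi_V(u)$, and $u>z$ is a *tie* if two controls are active at $u$. Let $d$ be the smaller of $1/V$ and the distance from $\omega$ to the set of ties. Let $\psi_\infty(u)=\max_{c\in[0,1]}\psi_c(u)$, with maximizer $c^*(u)$, and put

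$$\sigma^2=\psi''_{c^*(\omega)}(\omega),\qquad v=\psi_\infty''(\omega),\qquad\vartheta=\sigma^2/v\in(0,1].$$

**Theorem 5.2 (The optimal bound up to a constant).** *Fix $M\ge1$. If $z\le M$ and $\kappa_V+1/M\le r\le\min(M,\log V-1/M)$, then*

$$\Phi\ \asymp\ s\,e^{mzL}\,\Big[\min(V,\sqrt L)^{\vartheta}\,\big(1+d\sqrt L\big)\Big]^{-z/\omega},$$

*with constants depending only on $M$.*

The finite vocabulary creates two crossovers. The bracket grows like $L^{\vartheta/2}$ up to $L=V^2$, stays of order $V^\vartheta$ up to $L=d^{-2}$, and grows like $\sqrt L$ afterwards. Each tie corresponds to a whole interval of values of $r$ with $d=0$. For these values and fixed $V$, the bound $se^{mzL}$ is tight up to a constant.

## 6 Conclusion

Under a bound on the logits, the best Recall available at a given temperature is governed by the clipped target, and sparsity is one of several ways in which a target can differ from its clipped version. When only sparsity is known, Theorem 5.2 gives the optimal bound up to a constant. That constant is not explicit. Outside the range of Theorem 5.2, we have only Theorem 5.1. All our upper bounds apply to any network, while the matching lower bounds allow arbitrary logit functions.

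## References

- Armstrong, S. N. and Zeitouni, O. Local asymptotics for controlled martingales. *Ann. Appl. Probab.*, 2016.
- Banayeeanzade, A. et al. Sampling more, getting less: Calibration is the diversity bottleneck in LLMs. arXiv:2605.11128, 2026.
- Bell, R. M. and Cover, T. M. Competitive optimality of logarithmic investment. *Math. Oper. Res.*, 1980.
- Bellini, F., Klar, B., Müller, A. and Rosazza Gianin, E. Generalized quantiles as risk measures. *Insurance Math. Econom.*, 2014.
- Brandão, F., Harrow, A., Lee, J. and Peres, Y. Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. *IEEE Trans. Inf. Theory*, 2020.
- Cheng, H.-C. and Nakiboğlu, B. Refined strong converse for the constant composition codes. arXiv:2002.11414, 2020.
- Dong, J., Durfee, D. and Rogers, R. Optimal differential privacy composition for exponential mechanisms. *ICML*, 2020. arXiv:1909.13830.
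- Dupuis, P. and Ellis, R. S. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.
- Hayashi, M. Discrimination of two channels by adaptive methods and its application to quantum system. *IEEE Trans. Inf. Theory*, 2009.
- Huber, P. J. A robust version of the probability ratio test. *Ann. Math. Statist.*, 1965.
- Larsson, M., Ramdas, A. and Ruf, J. The numeraire e-variable and reverse information projection. *Ann. Statist.*, 2025.
- Li, J. Q. *Estimation of Mixture Models*. PhD thesis, Yale University, 1999.
- Mattei, P.-A. and Loureiro, B. The well-tempered classifier: Some elementary properties of temperature scaling. arXiv:2602.14862, 2026.
- Sajjadi, M., Bachem, O., Lucic, M., Bousquet, O. and Gelly, S. Assessing generative models via precision and recall. *NeurIPS*, 2018.
- Santha, M. and Vazirani, U. Generating quasi-random sequences from semi-random sources. *J. Comput. Syst. Sci.*, 1986.
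- Verine, A., Le Bronnec, F., Zheng, K., Allauzen, A., Chevaleyre, Y. and Negrevergne, B. Improving diversity in language models: When temperature fails, change the loss. *ICML*, 2025. arXiv:2508.09654.

## A Proof of results in Section 4

### A.1 Proof of Theorem 4.2

Let $y=\operatorname{ex}(w)$, and let $q\in\mathcal K$ have smallest entry $q_0$. Then

$$\sum_iq_i(w_i-y)\le q_0\Big[e^z\sum_i(w_i-y)_+-\sum_i(y-w_i)_+\Big]=0 .$$

Call $q$ *two-level* if $q\propto1+(e^z-1)\mathbf 1_A$ with $1\le|A|\le V-1$. Equality holds for $A=\{i:w_i>y\}$ if $w$ is not constant, and for every $A$ otherwise. Backward induction on the tree gives

$$\mathcal E(f)=\max_{Q\in\mathcal M}\mathbb E_Qf, \tag{2}$$

and the maximum is attained by a model whose conditionals are all two-level. This proves the formula for $\alpha^\star_\infty$, and $\alpha_\lambda\le\alpha_\infty$ is immediate.

The set $\mathcal M$ is compact and convex, since it is defined by the linear inequalities $Q(x_{<l}i)\le e^zQ(x_{<l}j)$ on prefix probabilities. Also,

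$$\alpha_\lambda(P\|Q)=\min_{0\le f\le1}\{\lambda\mathbb E_P[1-f]+\mathbb E_Qf\}.$$

The expression in braces is affine in $f$ and in $Q$. The minimax theorem and (2) conclude the proof. ∎

### A.2 Proof of Theorem 4.4

Each $\hat p_i$ is continuous and nondecreasing in $\tau$, and their sum goes from $0$ to $\infty$. Hence $\hat p$ exists and is unique. Normalization means that the mass removed equals the mass added:

$$\sum_i(p_i-e^z\tau)_+=\sum_i(\tau-p_i)_+=:\epsilon .$$

For $q\in\mathcal K$ with smallest entry $q_0$,

$$\sum_i\frac{p_iq_i}{\hat p_i}-1=\sum_iq_i\frac{(p_i-e^z\tau)_+}{e^z\tau}-\sum_iq_i\frac{(\tau-p_i)_+}\tau\le\frac{q_0\epsilon}\tau-\frac{q_0\epsilon}\tau=0 .$$

Applying this at positions $L,L-1,\dots,1$ gives $\mathbb E_P[Q/\hat P]\le1$ for all $Q\in\mathcal M$. By Jensen's inequality, $\hat P$ minimizes the negative log-likelihood over $\mathcal M$.

Put $X=\hat P/(\lambda P)$ and $Y=Q/\hat P$, so that $\beta_\lambda(P\|Q)=\mathbb E_P\min(1,XY)$. For $\nu=\mu/4$,

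$$\min(1,XY)\le\nu Y+(1-\nu/X)_+\le\nu Y+\min(1,X/\mu).$$

The first inequality is clear if $X\le\nu$. Otherwise, bound the minimum by the average of $XY$ and $1$ with weights $\nu/X$ and $1-\nu/X$. The second inequality uses $1-x\le1/(4x)$ for $x>0$.

Taking expectations proves the upper bound. The lower bound holds because $\hat P\in\mathcal M$. Finally, $\beta_{\mu\lambda}\le\beta_\lambda/\mu$ for $\mu\le1$, and the choice $\mu=\min(1,2\sqrt b)$ gives $g$. ∎

### A.3 Proof of Proposition 4.5

Let $w=\min(\sqrt b,1/2)$ and $u=b-w^2$, so that $u+w=g(b)$. After an arbitrarily small perturbation, we can choose $V$ with $uV$ and $wV$ integers. Take $L=2j+1$ and $\lambda=\bar q^{\,j}/w$.

The first token of $P$ is uniform. Let $q$ be the first conditional chosen by the rule. Let $A_2$ consist of the $wV$ least likely tokens under $q$, let $A_1$ consist of $uV$ other tokens, and let $A_3$ be the rest. After a first token in $A_1$, $A_2$ or $A_3$, the target repeats a fixed token $0$, $j$ or $2j$ times respectively, and is then uniform. The Recall of the rule is at most

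$$u+q(A_2)\,\bar q^{\,j}/\lambda+\bar q^{\,2j}/\lambda\le u+w^2+\bar q^{\,j}.$$

Now let $Q$ favour $A_2$ by a factor $e^z$ at the first step, give each forced token probability $\bar q$, and be uniform elsewhere. It gives $A_2$ the mass $\pi=we^z/(we^z+1-w)$. On the branches $A_1$ we have $Q/P\ge e^{-z}\ge\lambda$ for large $j$. On the branches $A_2$ we have $Q/P=\pi\lambda$. Hence $\beta^\star_\lambda\ge u+w\pi$. Choose $z$ large, and then $j$ large. ∎

### A.4 Proof of Propositions 4.6 and 4.7

**Local sparsity.** A member of $\mathcal K$ gives a set of $pV$ tokens mass at most $h(p)=e^zp/(1+(e^z-1)p)$, and this value is attained. By backward induction,

$$Q(\operatorname{Supp}P)\le\max_{x\in\operatorname{Supp}P}\prod_lh\big(|\operatorname{Supp}P_{<l}|/V\big).$$

The function $u\mapsto\log h(e^u)$ is increasing and concave, so Jensen's inequality gives the bound. In the regular case, favouring the acceptable tokens attains it. ∎

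**Random supports.** Let $k=\lfloor\log_V(1/s)\rfloor$ and $j=L-k$, so that $\bar q^{\,k}\asymp s^\gamma$ and $j\to\infty$. A prefix $y$ of length $j$ has a binomial number $B_y$ of completions in $S$, with mean in $(1/V,1]$. Write its label in the computation of $\mathcal E(\mathbf 1_S)$ as $\bar q^{\,k}W_y$. The $W_y$ are i.i.d., and (2) gives $\mathbf 1\{B_y\ge1\}\le W_y\le B_y$.

Let $Y_i$ be the nested expectile of $V^i$ independent copies of $W$. Then $\mathcal E(\mathbf 1_S)$ has the law of $\bar q^{\,k}Y_j$. Taking the uniform model in (2) gives $\mathbb EY_j\ge\mathbb EW\ge1-e^{-1/V}$.

Let $Q^*$ attain $Y_i$ in (2), and let $Y_i^{(y)}$ be the value after resampling $W_y$. Then $Y_i-Y_i^{(y)}\le Q^*(y)W_y$. The Efron–Stein inequality gives

$$\operatorname{Var}Y_i\le\sum_y\mathbb E\big(Y_i-Y_i^{(y)}\big)_+^2\le\bar q^{\,i}\,\mathbb E\max_yW_y^2\le C\bar q^{\,i}(1+i\log V)^2,$$

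where the last step uses $\mathbb Ee^{W}\le e^{e-1}$.

Since $Y_{i+1}$ is at most the maximum of $V$ copies of $Y_i$, we have $\mathbb EY_{i+1}\le\mathbb EY_i+\sqrt{V\operatorname{Var}Y_i}$. These increments are summable, so $\mathbb EY_j\le C(V,z)$. As $\operatorname{Var}Y_j\to0$, Chebyshev's inequality concludes the proof. ∎

## B Proof of results in Section 5

### B.1 Proof of Theorem 5.1

By A.1, it suffices to consider two-level models. A conditional favouring a set $A$ of size $Vp_c$ satisfies $\frac1z\log(Vq_i)=\mathbf 1_A(i)-c$. Hence

$$\ell:=\frac1z\log\frac QU=\sum_{l=1}^L(\xi_l-c_l),$$

where $c_l\in\mathcal C_V$ depends on the context and, under $U$, $\xi_l$ is conditionally Bernoulli$(p_{c_l})$. The function $\psi_c$ is the log moment generating function of one increment. With $\pi_c(u)=p_ce^u/(1-p_c+p_ce^u)$, we have $\psi_c(0)=\psi_c(z)=0$ and

$$\psi_c'=\pi_c-c,\qquad\psi_c''=\pi_c(1-\pi_c),\qquad r_c(u):=u\psi_c'(u)-\psi_c(u)=\mathrm{kl}(\pi_c(u),p_c).$$

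In particular, $\kappa_V=\max_cr_c(z)$ and $r_c'(u)=u\psi_c''(u)\in(0,u/4]$. For a fixed value of $p_c$, the function $r_c$ does not depend on $z$ and increases from $0$ to $\log(1/p_c)$. Together with $\psi_c'<1$, this gives the stated properties of $\kappa_V$.

**Item 1.** For $u\ge z$ and $|S|\le N$, Hölder's inequality and successive conditioning give

$$Q(S)=\mathbb E_U[e^{z\ell}\mathbf 1_S]\le s^{1-z/u}e^{L\psi_V(u)z/u}=s\exp\Big(zL\,\frac{r+\psi_V(u)}u\Big).$$

Let $c_{\min}=\min\mathcal C_V>0$. As $u\to\infty$, we have $\psi_V(u)=(1-c_{\min})u-\log V+o(1)$. Hence $m\le1-c_{\min}$.

**Item 2.** If $r=\log V$, then $\Phi=\bar q^L=se^{(1-c_{\min})zL}$, so item 1 is an equality and $mz<r$.

Otherwise, $(r+\psi_V(u))/u$ has a negative right derivative at $z$ and approaches its limit at infinity from below. It therefore has a minimizer $\omega>z$, and $m<r/z$. The line $u\mapsto mu-r$ supports the strictly convex function $\psi_V$ at $\omega$. Thus $\omega$ is unique, and

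$$r=\omega m-\psi_V(\omega),\qquad m\in\operatorname{conv}\{\psi_c'(\omega):c\text{ active at }\omega\}. \tag{3}$$

Choose active controls $c_1,c_2$, possibly equal, whose slopes satisfy $0\le m_1\le m\le m_2\le1$. Choose integers $L_1+L_2=L$ with $Lm-1\le L_1m_1+L_2m_2\le Lm$, and use $c_i$ on a block of $L_i$ positions. Write $p_i,\pi_i,r_i$ for the corresponding values at $\omega$. By (3), $L_1r_1+L_2r_2\le Lr$.

Let $S'$ be the set of sequences with at least $j_i=\lfloor L_i\pi_i\rfloor$ favoured tokens in block $i$, for both $i$. On $S'$ we have $\ell\ge Lm-3$. Under $U$, the condition on block $i$ has probability at least $e^{-L_ir_i}/(L_i+1)$, for the following reason.

- If $j_i\ge L_ip_i$, use the type bound $\Pr(\mathrm{Bin}(n,p)=j)\ge e^{-n\,\mathrm{kl}(j/n,p)}/(n+1)$.
- Otherwise, the event contains a mode of the binomial law.

Thus $U(S')\ge s/(L+1)^2$. Take $S\subseteq S'$ of size $\min(|S'|,N)$.

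**Item 3.** Use the control attaining $\kappa_V$ at every position, and let $S=\{z\ell\ge rL\}$. Then $U(S)\le e^{-rL}$. Under $Q$, the increments of $z\ell$ are i.i.d. with mean $\kappa_V$ and range $z$, so Hoeffding's inequality gives the claim. ∎

### B.2 One-step estimates

From now on we assume the hypotheses of Theorem 5.2. The letter $C$ denotes positive constants depending only on $M$.

**Lemma B.1.** *There is $M'=M'(M)\ge1$ such that $1/M'\le\omega-z\le M'$. On $I=[z+1/(2M'),z+2M']$, the following hold.*

*(a) $\partial_c^2\psi_c\le-1/C$. The functions $c^*$ and $\psi_\infty$ are smooth, $\psi_\infty'=\psi'_{c^*}$, and $\psi''_\infty\ge\psi''_{c^*}\ge1/C$.*

*(b) Adjacent controls are at distance $\asymp1/V$. At most two controls are active at $u$, and they are adjacent and within $C/V$ of $c^*(u)$. Active controls and their neighbours lie in $[1/C,1-1/C]$.*

*(c) If $c$ is active somewhere on $I$ and $c'$ is adjacent to it, then $\Psi=(\psi_c-\psi_{c'})/|c-c'|$ satisfies $|\Psi|+|\Psi'|\ge1/C$ and $|\Psi'|+|\Psi''|\le C$ on $I$.*

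*Proof.* Let $\zeta(x)=x/(e^x-1)$, with $\zeta(0)=1$. Then $dp_c/dc=\zeta(z)+zp_c$. All functions extend analytically to $z=0$, where $p_c=c$, so we may use compactness in $z\in[0,M]$.

With $G=\partial_c\psi_c(u)+u$, differentiation gives

$$\partial_c^2\psi_c(u)=-G(G-z),\qquad G-z=\frac{\zeta(z)(e^u-e^z)}{1+(e^u-1)p_c}>0\quad(u>z).$$

So $\psi_c(u)$ is strictly concave in $c$, and it vanishes at $c=0$ and $c=1$. Its maximizer is interior and solves $G=u$, which gives

$$p^*:=p_{c^*(u)}=\frac{\zeta(z)-\zeta(u)}{u-z}.$$

An active control is a nearest control on one side of $c^*$. Thus $|p_c-p^*|\le1/V$. Since $1/V\le p_c\le1-1/V$, it follows that

$$p^*/2\le p_c\le\max(1/V,2p^*),\qquad1-p_c\ge(1-p^*)/2 .$$

Passing to a neighbour at most halves $p_c$ or $1-p_c$.

By (3), $r$ is an average of the values $r_c(\omega)$ over active controls. So $r\le\kappa_V+(\omega^2-z^2)/8$, which bounds $\omega-z$ from below. If $\omega$ is large, then $\zeta(M)/(2\omega)\le p^*\le2/\omega$, and active controls have $1-\pi_c(\omega)\le C\omega e^{-\omega}$. Uniformly in $V$ and $z$, this gives

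$$r_c(\omega)\ge(1-o(1))\log\min(V,\omega/4)-o(1)\qquad(\omega\to\infty).$$

This exceeds $r$ for large $\omega$, because $r\le\min(M,\log V-1/M)$. So $\omega$ is bounded. Parts (a) and (b) now follow from compactness and the implicit function theorem.

For (c), extend the divided difference $(\psi_c-\psi_{c'})/(c-c')$ smoothly to $c=c'$. As a function of $u\in\mathbb R$, it vanishes at $0$ and $z$, with a double zero if $z=0$. Its second derivative is

$$\frac{\pi_c-\pi_{c'}}{c-c'}\,(1-\pi_c-\pi_{c'}).$$

For $c,c'\in(0,1)$, the first factor is positive and the second is strictly decreasing in $u$. So the second derivative has at most one zero. By Rolle's theorem, the divided difference has no double zero at any $u>z$. Compactness concludes the proof. ∎

### B.3 Reduction of Theorem 5.2 to a local estimate

Let $X_c=\xi-c-m$ with $\xi\sim\mathrm{Bernoulli}(\pi_c(\omega))$, so that $|X_c|\le2$. Let $w_c=e^{\psi_c(\omega)-\psi_V(\omega)}\le1$, and define

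$$Th(y)=\max_{c\in\mathcal C_V}w_c\,\mathbb E\,h(y+X_c).$$

By backward induction, with the maximum taken over two-level models of length $n$,

$$T^nh(y)=\max_Qe^{-n\psi_V(\omega)}\,\mathbb E_U\big[e^{\omega\ell}h(y+\ell-nm)\big]. \tag{4}$$

Put $f(y)=e^{-|y|}$ and $\Lambda=[\min(V,\sqrt L)^\vartheta(1+d\sqrt L)]^{-1}$.

**Proposition B.2.** *For all $y$, $T^Lf(y)\le C\Lambda$. For every $K_0$ and all $|y|\le K_0\sqrt L$, $T^Lf(y)\ge\Lambda/C(K_0)$.*

*Proof of Theorem 5.2.* Set $\tau=Lm+\omega^{-1}\log\Lambda$, and let $S_j=\{\tau+j\le\ell<\tau+j+1\}$ for $j\in\mathbb Z$. Define

$$W_j=e^{-L\psi_V(\omega)}\,\mathbb E_U[e^{\omega\ell}\mathbf 1_{S_j}].$$

By (4) and Proposition B.2, $W_j\le C\Lambda$ for every two-level model and every $j$. By (3), $U(S_j)\asymp se^{-\omega j}W_j/\Lambda$. Hence, for $|S|\le N$,

$$Q(S)\le e^{z\tau}s+C\sum_{j\ge0}e^{z(\tau+j+1)}se^{-\omega j}\le Cse^{z\tau}.$$

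Since $se^{z\tau}=se^{mzL}\Lambda^{z/\omega}$, this is the upper bound.

Next, $1/(2L)\le\Lambda\le1$, so $|\tau-Lm|\le C\sqrt L$. Proposition B.2 gives a model with $\sum_je^{-|j|}W_j\ge\Lambda/C$. As every $W_j$ is at most $C\Lambda$, some $j$ with $|j|\le C$ has $W_j\ge\Lambda/C$. For this $j$, $U(S_j)\ge s/C$. A subset of $S_j$ of size $\min(|S_j|,N)$ has $Q$-mass at least $se^{z\tau}/C$. ∎

To prove Proposition B.2, we also use the operator $\tilde T$, defined like $T$ with $\psi_\infty(\omega)$ and $\tilde m=\psi_\infty'(\omega)$ in place of $\psi_V(\omega)$ and $m$. Lemma B.1 gives $0\le\psi_\infty(\omega)-\psi_V(\omega)\le C/V^2$ and $|m-\tilde m|\le C/V$. By (4),

$$T^nf(y)=e^{O(n/V^2)}\,\tilde T^nf\big(y+O(n/V)\big). \tag{5}$$

### B.4 Proof of Proposition B.2: upper bound

**Lemma B.3 (Barrier).** *Let $Ah(y)=\max_cw_c\mathbb Eh(y+X_c)$, for any positive weights and any variables with $|X_c|\le2$. Put $\chi_c(b)=\log(w_c\mathbb Ee^{bX_c})$. Let $0<\eta\le1$ and $1/M_1\le\sigma^2\le v\le M_1$ be arbitrary numbers. Suppose that, for all $c$, $|b|\le\eta$ and $0\le k\le\eta^2$,*

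$$\chi_c(b)-\tfrac k2\operatorname{Var}X_c\le\tfrac v2b^2-\tfrac{\sigma^2}2k+M_1(|b|^3+k^{3/2}). \tag{6}$$

*Then, with $C$ depending only on $M_1$,*

$$A^n\big[e^{-\eta|\cdot|}\big](y)\le C(1+\eta^2n)^{-\sigma^2/(2v)}\exp\big(-|y|/\sqrt{n+\eta^{-2}}\big).$$

*Proof.* Set $a_n=n+\eta^{-2}$, $\rho_n=(a_0/a_n)^{1/3}$, $b_n=\eta\rho_n$ and $K=2M_1+4$. Define $v_0=Ka_0$ and $v_{n+1}=v_n+v+K\rho_n$. Summation gives

$$\max(v,K\rho_n)\,a_n\le v_n\le va_n(1+C\rho_n),\qquad\sum_n\rho_n/a_n\le4 .$$

We also have $v_nb_n\ge4$, $1/v_n\le\eta^2$ and $a_n^{-1/2}\le\rho_n$.

Let $\phi_n(y)=\max_{|b|\le b_n}(by-v_nb^2/2)$. Fix $y$, and let $b=\phi_n'(y)$ be the maximizer. The maximizer for $\phi_{n+1}(y)$ has modulus between $(1-C/a_n)|b|$ and $b_n$. Since $b^2\le\rho_n$, it follows that

$$\phi_{n+1}(y)\le\phi_n(y)-\tfrac12(v+K\rho_n)b^2+C\rho_n/a_n. \tag{7}$$

We claim that

$$\log Ae^{-\phi_n}(y)+\phi_n(y)\le\tfrac12(v+K\rho_n)b^2-\frac{\sigma^2}{2v_n}+C\rho_n/a_n. \tag{8}$$

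*Case $|y|+2\le v_nb_n$.* Here $\phi_n(y+X_c)=\phi_n(y)+bX_c+kX_c^2/2$, with $k=1/v_n$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get

$$\log\big(w_c\mathbb Ee^{-bX_c-kX_c^2/2}\big)\le\chi_c(-b)-\tfrac k2\operatorname{Var}X_c+8k|b|+2k^2 .$$

Now (6) gives (8), because $|b|^3\le\rho_nb^2$ and $k|b|+k^2+k^{3/2}\le C\rho_n/a_n$.

*Case $|y|+2>v_nb_n$.* Here $|b|\ge b_n/2$. By convexity of $\phi_n$ and (6) with $k=0$, the left side of (8) is at most $vb^2/2+M_1\rho_nb^2$. The remaining slack is $2\rho_nb^2\ge1/(2a_n)\ge\sigma^2/(2v_n)$. So (8) holds again.

Combine (7) and (8) and iterate, starting from $e^{-\eta|y|}\le e^{-\phi_0(y)}$. This yields

$$A^n\big[e^{-\eta|\cdot|}\big]\le C\exp\Big(-\phi_n-\sum_{j<n}\frac{\sigma^2}{2v_j}\Big).$$

Finally, $\sum_{j<n}1/v_j\ge v^{-1}\log(a_n/a_0)-C$. The admissible choice $b=\pm a_n^{-1/2}$ gives $\phi_n(y)\ge|y|/\sqrt{a_n}-C$. ∎

**Lengths up to $V^2$.** For $\tilde T$, we have $\chi_c(b)=\psi_c(\omega+b)-\psi_\infty(\omega)-b\tilde m$ and $\operatorname{Var}X_c=\psi_c''(\omega)$. Let $|b|\le\eta=1/(2M')$ and $\Delta=|c-c^*(\omega+b)|$. By Lemma B.1(a),

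$$\chi_c(b)\le\tfrac v2b^2+C|b|^3-\Delta^2/C,\qquad\operatorname{Var}X_c\ge\sigma^2-C\Delta-C|b| .$$

Maximizing over $\Delta$ and using $k|b|\le|b|^3+k^{3/2}$ proves (6). Lemma B.3 and (5) give

$$T^nf(y)\le Cn^{-\vartheta/2}e^{-|y|/(C\sqrt n)}\qquad(1\le n\le V^2). \tag{9}$$

This settles the case $L\le V^2$. It also settles the case $d=0$, because $T1\le1$.

**Lengths above $V^2$, with $d>0$.** Let $d'=\min(d,1/(2M'))\asymp d$. A single control $c_0$ is active on $(\omega-d',\omega+d')$, and $m=\psi_{c_0}'(\omega)$. For a neighbour $c'$ of $c_0$, the function $\Psi$ of Lemma B.1(c) is positive on this interval.

We claim that $\Psi(u)\ge d/C$ when $|u-\omega|\le d'/2$. Indeed, if $\Psi(u)$ is below a small constant, then $|\Psi'(u)|\ge1/C$. Since $\Psi''$ is bounded, moving downhill by a small constant times $d'$ lowers $\Psi$ by at least $d/C$, and $\Psi$ must remain positive. By concavity in $c$, it follows that

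$$\psi_c(u)\le\psi_{c_0}(u)-d\,|c-c_0|/C\qquad(c\in\mathcal C_V,\ |u-\omega|\le d'/2).$$

Also, $\psi_c''(\omega)\ge\psi_{c_0}''(\omega)-C|c-c_0|$. Take $\eta=d/C_1$ with $C_1$ a large constant. Then $T$ satisfies (6) with both $v$ and $\sigma^2$ replaced by $\psi_{c_0}''(\omega)$. By (9), $T^{V^2}f\le CV^{-\vartheta}e^{-\eta|\cdot|}$. Since $dV\le1$, Lemma B.3 gives

$$T^Lf\le CV^{-\vartheta}\big(1+\eta^2(L-V^2)\big)^{-1/2}\le C\Lambda .\qquad∎$$

### B.5 Proof of Proposition B.2: lower bound

**Lemma B.4 (Short lengths).** *If $1\le n\le KV^2$ and $|y|\le K\sqrt n$, then $T^nf(y)\ge n^{-\vartheta/2}/C(K)$.*

*Proof.* By (5), it suffices to treat $\tilde T$. Put $H_n=-\log\tilde T^nf$. Any fixed control gives $H_n(y)\le|y|+Cn$. This settles the case of bounded $V$, so assume that $V$ exceeds a large constant.

Let $|\mu|\le\mu_0$, a small constant, and set $x=\tilde m+\mu$. For a control $c$ near $c^*(\omega)$, let $X=\xi-c-\tilde m$ with $\xi\sim\mathrm{Bernoulli}(x+c)$. Then $\mathbb EX=\mu$. A change of measure and Jensen's inequality give

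$$H_{n+1}(y)\le\mathbb EH_n(y+X)+\mathrm{kl}(x+c,p_c)-\omega x+\psi_\infty(\omega).$$

Choose $u=\omega+\mu/v+O(\mu^2)$ with $\psi_\infty'(u)=x$. For real $c$ near $c^*(\omega)$,

$$\mathrm{kl}(x+c,p_c)\ge ux-\psi_c(u)\ge ux-\psi_\infty(u),$$

with equality throughout at $c=c^*(u)$. The left side is smooth in $c$, so the control nearest to $c^*(u)$ exceeds this minimum by at most $C/V^2$. With that control, Taylor expansion gives

$$H_{n+1}(y)\le\mathbb EH_n(y+X)+\frac{\mu^2}{2v}+C|\mu|^3+\frac C{V^2},\qquad\operatorname{Var}X\le\sigma^2+C|\mu|+\frac CV. \tag{10}$$

Let $\varphi_k(y)=y^2/(2vk)+y^4k^{-5/2}$. We prove by induction that $H_{k-1}\le\varphi_k+E_k$, where $E_1$ is a large constant and

$$E_{k+1}=E_k+\frac\vartheta{2k}+C\big(k^{-3/2}+V^{-2}\big).$$

The case $k=1$ holds because $|y|\le y^4+1$. For the inductive step, suppose first that $|y|>\mu_0(k+1)$. Then

$$H_k(y)\le C|y|\le\mu_0^{5/2}|y|^{3/2}+E_1\le\varphi_{k+1}(y)+E_1 .$$

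Otherwise, apply (10) with $\mu=-y/(k+1)$. Since $y+X$ has mean $yk/(k+1)$ and bounded fluctuations,

$$\frac{\mathbb E(y+X)^2}{2vk}+\frac{\mu^2}{2v}=\frac{y^2}{2v(k+1)}+\frac{\operatorname{Var}X}{2vk},$$

$$\frac{\mathbb E(y+X)^4}{k^{5/2}}\le\frac{y^4}{(k+1)^{5/2}}-\frac{y^4}{(k+1)^{7/2}}+\frac{C(y^2+1)}{k^{5/2}} .$$

Write $a=|y|/\sqrt{k+1}$. Beyond $\varphi_{k+1}(y)+E_k+\vartheta/(2k)$, the remaining terms sum to at most

$$(k+1)^{-3/2}\big[C(1+a^3)-a^4\big]+\frac C{Vk}+\frac C{V^2}\le C\big(k^{-3/2}+V^{-2}\big).$$

This completes the induction. Finally, $E_{n+1}\le\frac\vartheta2\log n+C(K)$ and $\varphi_{n+1}(y)\le C(K)$ in the stated range. ∎

By (3), some mixture $X^0$ of the variables $X_c$, with $c$ active at $\omega$, has mean zero. It satisfies $|X^0|\le2$, $\operatorname{Var}X^0\ge1/C$ and $Th(y)\ge\mathbb Eh(y+X^0)$.

**Lemma B.5 (Steering near a tie).** *There is a constant $K_1$ such that, if $K_1V^2\le n\le d^{-2}$, then $T^nf\ge V^{-\vartheta}/C$ on an interval of length $\sqrt n$ contained in $[-5\sqrt n,5\sqrt n]$.*

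*Proof.* For large $K_1$, there is a tie $u\in I$ at distance $d$ from $\omega$. We first find a control $c'$ with

$$w_{c'}\ge e^{-Cd/V},\qquad\delta:=\mathbb EX_{c'},\qquad1/(CV)\le|\delta|\le2 .$$

If $d=0$, the two active slopes differ by at least $1/(CV)$ by Lemma B.1(c), and $m$ lies between them. Take the control whose slope is farther from $m$. If $d>0$, the control active at $\omega$ is also active at $u$. Let $c'$ be the other control active at $u$. As $\Psi(u)=0$ and $d$ is small, Lemma B.1(c) gives $|\Psi(\omega)|\le Cd$ and $|\Psi'(\omega)|\ge1/C$, as required.

Assume that $\delta>0$; the other case is symmetric. Start from $y_0\in[-5\sqrt n,-4\sqrt n]$ and run $k=n-V^2\ge n/2$ steps. Put $\tilde y_j=y_j+\delta(k-j)/2$. Use an increment $X_{c'}$ when $\tilde y_j<0$, and an increment $X^0$ otherwise. If $J$ counts the uses of $c'$, then

$$T^nf(y_0)\ge\mathbb E\big[e^{-CdJ/V}\,T^{V^2}f(y_k)\big],\qquad y_k=y_0+\delta J+\Sigma. \tag{11}$$

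Here $\Sigma$ is a sum of $k$ martingale differences bounded by $2$. Chebyshev's inequality gives $\Pr(|\Sigma|<4\sqrt n)\ge3/4$.

For large $K_1$, we have $\tilde y_0\ge0$. Let $\iota$ be the first $j$ with $\tilde y_j<0$. If $|\Sigma|<4\sqrt n$, then $\iota\le k$. Indeed, otherwise $J=0$ and $\tilde y_k=y_0+\Sigma<0$, a contradiction. Also, $|\tilde y_\iota|\le3$.

The process $\tilde y_j$ has drift $\delta/2$ towards zero. Put $\Gamma_j=2\cosh(\delta\tilde y_j/8)$ and $\epsilon=\delta^2/32$. Hoeffding's lemma, applied to the two exponentials, gives

$$\mathbb E[\Gamma_{j+1}\mid\tilde y_j]\le e^{-\epsilon}\Gamma_j+e^{3\epsilon}-e^{-\epsilon}.$$

The fixed point of this recursion is at most $4e^{3\epsilon}\le6$, and $\Gamma_\iota\le6$. Hence $\mathbb E[\Gamma_k\mathbf 1_{\iota\le k}]\le6$.

By Markov's inequality, with probability at least $1/2$ we have both $|\Sigma|<4\sqrt n$ and $|y_k|\le(8\log24)/\delta\le CV$. On this event, $J\le CV\sqrt n$, so $dJ/V\le C$. Lemma B.4 gives $T^{V^2}f(y_k)\ge V^{-\vartheta}/C$ on the same event, and (11) concludes the proof. ∎

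*End of the proof of Proposition B.2.* Constants may now depend on $K_0$. Let $K_2\ge K_1$ be a large integer. If $L\le2K_2V^2$, Lemma B.4 gives the lower bound. Otherwise, set

$$n=\max\big(K_2V^2,\ \lfloor\min(L/2,d^{-2})\rfloor\big)\le L/2 .$$

Apply Lemma B.4 if $n=K_2V^2$, and Lemma B.5 otherwise. In both cases, $T^nf\ge V^{-\vartheta}/C$ on an interval $B\subseteq[-5\sqrt n,5\sqrt n]$ of length $\sqrt n$.

Use $X^0$ for the first $L-n$ steps. By the Berry–Esseen theorem, the distribution function of their sum is uniformly within $C/\sqrt L$ of that of the Gaussian with the same mean and variance. From any $|y|\le K_0\sqrt L$, the walk therefore lands in $B$ with probability at least

$$\frac{\sqrt n/C'-C'}{\sqrt L},$$

where $C'$ depends only on $M$ and $K_0$. Choosing $K_2\ge4C'^4$ makes this at least $\sqrt{n/L}/(2C')$. Since $\sqrt{n/L}\ge1/\big(C(1+d\sqrt L)\big)$, we obtain $T^Lf(y)\ge\Lambda/C$. ∎
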